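\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[parfill]{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\IC}{\mathbb{C}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IF}{\mathbb{F}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\xnul}{x_{\rm null}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\MV}{MV}
\DeclareMathOperator{\Kl}{Kl}
\DeclareMathOperator{\jac}{jac}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Exact Phase Retrieval from Dark Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The null vector method is applied to the points at which two-dimensional coded diffraction patterns vanish. The sensing vectors at these dark points are shown to be almost surely in general position, and a sharp threshold is found for the number of random phase masks that make the null vector exact. Below the threshold the dark points do not determine the object. A square phase object of $n$ pixels has about $\pi n/6$ dark points per pattern. Since $\pi>3$, their positions in two patterns, with no intensity values, determine the object through one linear system. For real objects one pattern does the work of two.
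\end{abstract}

\section{Introduction}

Let $\Lambda\subset\{0,\dots,M-1\}^2$ be a known set of $n$ pixels and $x_0\in\IC^\Lambda$ an unknown object. Let $\mu_1,\dots,\mu_L\in\IC^\Lambda$ be known masks whose entries are independent and uniform on the unit circle. Set
\[
a_{l,\omega}^*x:=\sum_{k\in\Lambda}\mu_l(k)x(k)e^{ik\cdot\omega},\qquad b_l(\omega):=|a_{l,\omega}^*x_0|,\qquad \omega\in(\IR/2\pi\IZ)^2 .
\]
The coded diffraction pattern $b_l^2$ is a trigonometric polynomial, so $(2M-1)^2$ equispaced samples determine it everywhere. The task is to recover $x_0$ up to a global phase.

The null vector method of Chen, Fannjiang and Liu \cite{CFL,CFL2} selects a set $I$ of weak measurements, forms the matrix $A_I$ with columns $a_i$, $i\in I$, and computes
\[
\xnul:=\arg\min\{\|A_I^*x\|^2:\ x\in\cX,\ \|x\|=\|x_0\|\}.
\]
Here $\cX=\IC^\Lambda$, or $\cX=\IR^\Lambda$ if the object is known to be real. For $N$ Gaussian measurements, \cite{CFL} bounds the relative squared error by a multiple of $|I|/N$, and notes as a drawback that the error disappears only as $N\to\infty$.

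We ask what happens when $I$ contains only measurements that are exactly zero. In the Gaussian model there are none. A complex field on a two-dimensional detector, however, has isolated and stable zeros, known in optics as vortices. We call them \emph{dark points} and write
\[
Z_l:=\{\omega: b_l(\omega)=0\},\qquad I_0:=\{(l,\omega):\ 1\le l\le L,\ \omega\in Z_l\}.
\]
Each dark point gives an exact linear equation for $x_0$, and $n-1$ independent equations are needed. Thus there are two questions: whether the dark points are numerous enough, and whether their equations are independent. The second is the harder one, because the points are not chosen freely. They are all functions of the object and the masks.

We answer both questions, and thereby determine when the dark points alone identify the object.

\section{Exactness theorems}

For $I\subset I_0$ we say that the null vector is \emph{exact} if every minimizer satisfies $\|x_0x_0^*-\xnul\xnul^*\|=0$. Equivalently, $\cX\cap\ker A_I^*$ is the line through $x_0$. Let $S$ be the support of $x_0$ and $P$ its convex hull. We assume throughout that
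\begin{equation}\label{S}
S\hbox{ contains a $30\times30$ block of pixels},\qquad \Lambda\subset P .
\end{equation}
For a rectangle $\Lambda$, the second condition says that the four corner pixels are nonzero. The set $S$ need not be known.

The first theorem is non-asymptotic and holds for every such object.

\begin{thm}\label{rank}
Almost surely $I_0$ is finite and the following hold, simultaneously for all $I\subset I_0$.

{\bf (i)} Suppose that $I$ contains points from at least two patterns, or that no reflection $k\mapsto k_0-k$ maps $S$ into $\Lambda$. Then
\[
\rank A_I=\min(|I|,\,n-1).
\]
In particular the null vector in $\IC^\Lambda$ is exact if and only if $|I|\ge n-1$.

{\bf (ii)} Suppose that $L=1$, $x_0$ is real and $S=\Lambda$. Then the null vector in $\IR^\Lambda$ is exact if $2|I|\ge n+2$. It is not exact if $2|I|<n-1$.

{\bf (iii)} Every $x\in\ker A_{I_0}^*$ sufficiently close to $x_0$ has exactly the same dark points as $x_0$.
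\end{thm}

By (iii), when the null vector for $I_0$ is not exact, no other method can identify $x_0$ in $\cX$ from the dark points.

To count the dark points, let $\Sigma$ be the $2\times2$ covariance matrix of a random pixel $k$ drawn with probabilities $p_k:=|x_0(k)|^2/\|x_0\|^2$, and put
\[
D:=2\pi\sqrt{\det\Sigma}.
\]

\begin{thm}\label{threshold}
For every $\kappa\ge1$ and $\ep\in(0,1)$ there are $c>0$ and $M_0$ with the following property. Suppose that $M\ge M_0$ and
\begin{equation}\label{flat}
\max_k p_k\le\kappa/M^2,
\end{equation}
and take $I=I_0$.

{\bf (i)} If $L\ge2$ and $LD\ge(1+\ep)n$, then the null vector in $\IC^\Lambda$ is exact with probability at least $1-Le^{-cn}$. The value $L=1$ is also allowed if no reflection $k\mapsto k_0-k$ maps $S$ into $\Lambda$.

{\bf (ii)} If $LD\le(1-\ep)n$, then with probability at least $1-\ep$ the objects having the same dark points as $x_0$ include a neighborhood of $x_0$ in a subspace of dimension at least $\ep n/2$.

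{\bf (iii)} If $L=1$, $x_0$ is real and $S=\Lambda$, then the conclusions of (i) and (ii) hold in $\IR^\Lambda$ when $2D\ge(1+\ep)n$ and $2D\le(1-\ep)n$, respectively.
\end{thm}

\begin{rmk}
For a phase object ($|x_0(k)|=1$) on the full square, $\Sigma=\frac{M^2-1}{12}\,{\rm Id}$ and
\[
D=\frac{\pi}{6}(n-1),\qquad 2D\approx1.047\,n .
\]
Hence two patterns, that is, fewer than $8n$ samples, give an exact null vector with probability exponentially close to one. The method is not told that $x_0$ is a phase object. Only the second moments of the intensity enter the threshold, so the same holds for every object obeying \eqref{flat} whose $\sqrt{\det\Sigma}$ is at least $96\%$ of this value.
\end{rmk}

\begin{rmk}
Let $\gamma=n\max_kp_k$ be the ratio of peak to mean intensity. Proposition \ref{iso} below gives $D\ge n/(2\gamma)-4\kappa$. So for fixed $\kappa$ and $\gamma$, any $L>2\gamma$ suffices once $M$ is large.

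For phase objects on $\Lambda=\IZ^2\cap MO$, where $O\subset(0,1)^2$ is a fixed nonempty open set with boundary of zero area, the same proof gives $\lim D/n\ge1/2$, with equality only if $O$ is an ellipse up to a null set. Thus \emph{two patterns suffice for every shape other than an ellipse}. For an ellipse three suffice. Two are then exactly critical, and we do not decide that case.
\end{rmk}

Theorems \ref{rank} and \ref{threshold} are proved in Sections \ref{sec:rank} and \ref{sec:count}.

The closest uniqueness result is due to Fannjiang \cite{Fan}: two coded patterns almost surely determine a complex object, and one determines a real object. That theorem needs only a support that is not contained in a line, but it uses all the intensity values and does not supply an algorithm. For the objects above, we get the same conclusion from the zero sets of the same number of patterns, and the reconstruction is linear.

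For Gaussian measurements, the limiting error of spectral estimators is known at each fixed ratio $N/n$, and it is positive \cite{LL,MM}. For coded patterns, \cite{CFL2} uses the null vector to start a locally convergent iteration and leaves its justification open. In the different model without oversampling, Huang and Li \cite{HL} recover an arbitrary signal from $O(\log n)$ patterns by semidefinite programming.

Zeros have long been used in phase retrieval. The direct methods of \cite{IL,LFB} work with complex zeros of the analytically continued intensity, and so depend on its values. Real zeros were used in \cite{WY,CFLP} to build approximate reconstructions and initial guesses. We know of no earlier result on when they determine the object.

The formula for $D$ is the classical vortex density of Gaussian speckle \cite{Berry,BD}. Our concentration argument follows the stability idea of Nazarov and Sodin \cite{NS}. The passage from monodromy to general position is Harris's uniform position principle \cite{Har}, and multiply transitive groups were used in that context by Rathmann \cite{Rat}. Esterov \cite{Est} computed the monodromy of polynomial systems with independent generic coefficients. That result does not apply here, since a phase mask ties the coefficients of our two equations together.

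Our theorems concern a fixed object and noiseless data. Locating the dark points from samples is a root-finding problem in two variables, which precedes the linear algebra. An exact null vector depends smoothly on these locations, but we prove no quantitative bound on the conditioning of $A_I$.

\section{Proof of Theorem \ref{rank}}\label{sec:rank}

We complexify both the mask and the frequency. Write $x_k=x_0(k)$, $T=(\IC^*)^\Lambda$ and $G=(\IC^*)^2$. For $t\in T$ and $\zeta\in G$ let
\[
u(t,\zeta):=(t_k\zeta^k)_{k\in\Lambda},\qquad v(t,\zeta):=(t_k^{-1}\zeta^{-k})_{k\in\Lambda}.
\]
With the bilinear dot product, define
\[
f_t(\zeta):=u(t,\zeta)\cdot x_0,\qquad g_t(\zeta):=v(t,\zeta)\cdot\bar x_0,\qquad V(t):=\{\zeta\in G: f_t(\zeta)=g_t(\zeta)=0\}.
\]
If $t=\mu_l$ and $\zeta=e^{i\omega}$, then $u$ is the row $a^*_{l,\omega}$, $v=\bar u$ and $g_t(\zeta)=\overline{f_t(\zeta)}$. So $Z_l$ is the part of $V(\mu_l)$ on the unit torus. A point of $V(t)$ is \emph{simple} if the Jacobian of $(f_t,g_t)$ is nonzero there.

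A property holds for \emph{generic} $t$ if it holds off the zero set of a nonzero Laurent polynomial. Such a set meets the unit torus in measure zero, so generic properties hold almost surely for the masks.

For polygons $P_1,P_2$ let $\MV(P_1,P_2)=|P_1+P_2|-|P_1|-|P_2|$, where $|\cdot|$ is area. We use Bernstein's theorem \cite{Ber}: two Laurent polynomials with Newton polygons $P_1,P_2$ have at most $\MV(P_1,P_2)$ isolated common zeros in $G$. If in no direction their initial forms have a common zero in $G$, then all common zeros are isolated and their number, with multiplicity, is $\MV(P_1,P_2)$. By the Brunn--Minkowski inequality,
\begin{equation}\label{d}
d:=\MV(P,-P)\ge2|P|=\MV(P,P),
\end{equation}
with equality only if $P=k_0-P$ for some $k_0$, which is then a lattice point.

Two propositions carry the argument.

\begin{prop}\label{UP}
{\bf (i)} The variety $X=\{(t,\zeta):\zeta\in V(t)\}$ is irreducible of dimension $n$.

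{\bf (ii)} For generic $t$, the Laurent polynomial $f_t$ is irreducible and $V(t)$ consists of $d$ simple points.

{\bf (iii)} For generic $(t^1,\dots,t^L)\in T^L$, the rank of the family
\[
\{u(t^l,\zeta):\ \zeta\in E_l,\ 1\le l\le L\}
\]
depends on the subsets $E_l\subset V(t^l)$ only through $|E_1|,\dots,|E_L|$.

{\bf (iv)} There is a function $\rho$ such that, for generic $t$ and all $E\subset V(t)$, the family $\{u(t,\zeta),v(t,\zeta):\zeta\in E\}$ has rank $\rho(|E|)$.
\end{prop}

We postpone its proof to Section \ref{sec:UP}. Let
\[
K(t):=\{z\in\IC^\Lambda:\ u(t,\zeta)\cdot z=0\hbox{ for all }\zeta\in V(t)\}.
\]

\begin{prop}\label{kernel}
{\bf (i)} For generic $t$ we have $K(t)=\IC x_0$, unless $P=k_0-P$ and $k_0-S\subset\Lambda$ for some $k_0$. In that case $K(t)$ is the plane spanned by $x_0$ and the twin image
\[
\tilde x(t):=\Big(\frac{\bar x_{k_0-k}}{t_k\,t_{k_0-k}}\Big)_{k\in\Lambda},
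\]
where the entry is zero if $k_0-k\notin S$.

{\bf (ii)} Fix $z\in\IC^\Lambda\setminus\IC x_0$. For generic $t$, we have $u(t,\zeta)\cdot z\neq0$ at every $\zeta\in V(t)$.
\end{prop}

\begin{proof}
{\bf (i)} Let $h$ be a Laurent polynomial with exponents in $P$ that shares more than $2|P|$ zeros with $f_t$. By Bernstein's theorem some common zero is not isolated. Since $f_t$ is irreducible, it divides $h$. Newton polygons add under multiplication and that of $f_t$ is $P$, so $h\in\IC f_t$.

Let $\cH$ be the space of Laurent polynomials with exponents in $P$ that vanish on $V(t)$. If $d>2|P|$, we have just shown that $\cH=\IC f_t$. Otherwise $d=2|P|$ and $P=k_0-P$. Vanishing at one further point of the curve $f_t=0$ then forces $h\in\IC f_t$, so $\dim\cH\le2$. Both $f_t$ and $\zeta^{k_0}g_t$ lie in $\cH$, and they are not proportional because $V(t)$ is finite. Hence they form a basis.

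Since $\Lambda\subset P$, we have $z\in K(t)$ exactly when $\sum_kt_kz_k\zeta^k\in\cH$. The exponents of $\zeta^{k_0}g_t$ form the set $k_0-S$, and the claim follows by comparing coefficients.

{\bf (ii)} It suffices to show that $u\cdot z$ is not identically zero on $X$. Its zero set then has dimension less than $n$ by Proposition \ref{UP}(i), and so does the projection of that set to $T$.

The map $(t,\zeta)\mapsto(u(t,\zeta),\zeta)$ identifies $X$ with $Y\times G$, where
\[
Y=\Big\{s\in T:\ \sum_kx_ks_k=\sum_k\bar x_k/s_k=0\Big\},\qquad\dim Y=n-2 .
\]
Suppose that $s\cdot z=0$ on $Y$. Fix $s\in Y$ and let $y=(\bar x_k/s_k^2)_k$. The two equations of $Y$ have gradients $x_0$ and $-y$. Either $y\in\IC x_0$, or $Y$ is smooth at $s$ and $z\in\spn(x_0,y)$. In both cases $y\in\spn(x_0,z)$. This confines $(s_k)_{k\in S}$ to a set of dimension at most two. Hence $\dim Y\le n-|S|+2<n-2$, a contradiction.
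\end{proof}

We now prove the three parts of the theorem. Finiteness of $I_0$ follows from Proposition \ref{UP}(ii).

{\bf Part (i).} If the rows of $A_I^*$ are independent, the rank is $|I|$, and $|I|\le n-1$ because $A_I^*x_0=0$.

Otherwise some row $u(\mu_l,\zeta)$ lies in the span of the other rows. Replace $\zeta$ by any point $\zeta'\in V(\mu_l)$ not already used by $I$ in pattern $l$. By Proposition \ref{UP}(iii) the rank is unchanged, so $u(\mu_l,\zeta')$ lies in the same span. Therefore
\[
\ker A_I^*\subset K(\mu_l).
\]
If $K(\mu_l)=\IC x_0$, the rank is $n-1$. If not, then $K(\mu_l)=\spn(x_0,\tilde x(\mu_l))$ and a reflection maps $S$ into $\Lambda$. By hypothesis $I$ then contains a point of another pattern $l'$. Condition on $\mu_l$ and apply Proposition \ref{kernel}(ii) to the independent mask $\mu_{l'}$. Almost surely, for all pairs $l\ne l'$, no dark point of pattern $l'$ gives a row that annihilates $\tilde x(\mu_l)$. So again $\ker A_I^*=\IC x_0$.

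{\bf Part (ii).} The second assertion is a count of real equations. For the first, note that a real vector annihilated by $u$ is annihilated by $\bar u$. It is therefore enough to show that
\begin{equation}\label{goal}
\rho(m)=n-1\qquad\hbox{whenever } n/2+1\le m\le d .
\end{equation}
As $x_0$ is real, all the vectors $u,v$ annihilate it, and $\rho\le n-1$.

\emph{Step 1: $\rho(d)=n-1$.} The substitution $(t,\zeta)\mapsto(t^{-1},\zeta^{-1})$ exchanges $u$ with $v$ and $f$ with $g$. So the common kernel of all the $u$ and $v$ is $K(t)\cap K(t^{-1})$. Suppose that this is larger than $\IC x_0$. By Proposition \ref{kernel}(i), $\Lambda=k_0-\Lambda$ and the vectors $x_0,\tilde x(t),\tilde x(t^{-1})$ are dependent. With $\tau_k=t_kt_{k_0-k}$, this says that
\[
(x_k/x_{k_0-k})_k,\qquad(\tau_k^{-1})_k,\qquad(\tau_k)_k
\]
are dependent. Choose three pixels in different orbits of $k\mapsto k_0-k$. Their $\tau_k$ vary independently, and the corresponding $3\times3$ minor is a nonzero Laurent polynomial in them. Thus the dependence fails for generic $t$.

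\emph{Step 2: $\rho(m_0)=2m_0$ for $m_0=\lfloor n/2\rfloor-2$.} Partition $\Lambda$ into non-collinear sets $\Lambda_1,\Lambda_2$, each with at least $m_0+2$ elements. Let $\mathcal P_1$ and $\mathcal P_2$ be the spaces of Laurent polynomials with exponents in $\Lambda_1$ and $-\Lambda_2$.

On either space, the value and the two partial derivatives at a point of $G$ are independent functionals. Moreover, vanishing at a further generic point lowers the dimension of any nonzero subspace. Hence we can choose $\zeta_1,\dots,\zeta_{m_0}$ so that, for each $j$, the $m_0$ evaluations and the two derivatives at $\zeta_j$ are independent on both spaces.

Among pairs $(f',g')\in\mathcal P_1\times\mathcal P_2$ vanishing at all these points, the Jacobian at $\zeta_j$ is then a nonzero bilinear form. So some pair has a simple common zero at every $\zeta_j$. Perturb this pair to make all its coefficients nonzero. The simple zeros, still called $\zeta_j$, persist, and so does the independence of the evaluations. Now there is $s\in T$ with
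\[
f'=\sum_{k\in\Lambda_1}x_ks_k\zeta^k,\qquad g'=\sum_{k\in\Lambda_2}x_ks_k^{-1}\zeta^{-k}.
\]
Put $t_k=s_k/\delta$ on $\Lambda_1$ and $t_k=\delta s_k$ on $\Lambda_2$. As $\delta\to0$ we have $\delta f_t\to f'$ and $\delta g_t\to g'$. Thus $V(t)$ contains simple points $\zeta_j(\delta)\to\zeta_j$, and
\[
\delta u(t,\zeta_j(\delta))\to u(s,\zeta_j)\mathbf 1_{\Lambda_1},\qquad \delta v(t,\zeta_j(\delta))\to v(s,\zeta_j)\mathbf 1_{\Lambda_2}.
\]
These $2m_0$ limits are independent. So for small $\delta$, the set $V(t)$ has $m_0$ simple points whose vectors $u,v$ have rank $2m_0$. This remains true in a Euclidean neighborhood of $t$, which contains generic points.

\emph{Step 3.} If $\rho(m+1)=\rho(m)$, then no additional point enlarges the span given by a set of $m$ points, so $\rho(m)=\rho(d)=n-1$. Hence $\rho(m)\ge\min(n-1,m+m_0)$ for $m_0\le m\le d$. For integers $m\ge n/2+1$ we have $m+m_0\ge n-1$, which proves \eqref{goal}.

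{\bf Part (iii).} On the unit torus $g_{\mu_l}=\overline{f_{\mu_l}}$. Simplicity therefore means that each dark point is a nondegenerate zero of the real map $\omega\mapsto a_{l,\omega}^*x_0\in\IR^2$. A small $C^1$ perturbation of this map has exactly one zero near each dark point and no other zeros. If the perturbed object lies in $\ker A_{I_0}^*$, these zeros are the original ones. \qed

\subsection{Proof of Proposition \ref{UP}}\label{sec:UP}

Each mask entry appears in only one term of $f_t$ and one term of $g_t$. Over a finite field this makes the number of solutions a sum of products of Kloosterman sums, from which irreducibility can be read off.

\begin{prop}\label{irr}
Let $1\le r\le6$ and let $\zeta_1,\dots,\zeta_r\in G$ be distinct. Then $\{t\in T:\zeta_1,\dots,\zeta_r\in V(t)\}$ is nonempty and irreducible of dimension $n-2r$.
\end{prop}

\begin{proof}
Cut the block in \eqref{S} into $25$ blocks $B$ of size $6\times6$. A product of at most five affine functions can vanish at any $r-1$ of the points and not at the remaining one. So for each $B$ the matrix $(\zeta_j^k)_{j\le r,\,k\in B}$ has rank $r$, and so does $(\zeta_j^{-k})_{j\le r,\,k\in B}$. Choose a nonzero $r\times r$ minor of each of these matrices.

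Let $\cR\subset\IC$ be the ring generated by these minors, the coordinates of the $\zeta_j$, the numbers $2$ and $x_k,\bar x_k$ ($k\in S$), and the inverses of all of them. Our $2r$ equations define a scheme of finite type over $\cR$. The points of ${\rm Spec}\,\cR$ whose geometric fiber is irreducible of dimension $n-2r$ form a constructible set \cite[\S9.2 and Th.~9.7.7]{EGA}. Since $\cR$ is a finitely generated domain, its closed points are dense and have finite residue fields. It suffices to show that the set contains every closed point, for it then contains the generic point.

Let $\IF_q$ be a finite extension of such a residue field, and $\lambda$ a nontrivial additive character of $\IF_q$. By orthogonality, the number of solutions in $(\IF_q^*)^\Lambda$ is
\[
N_q=q^{-2r}\sum_{\alpha,\beta\in\IF_q^r}\ \prod_{k\in\Lambda}\Kl\Big(x_k\sum_j\alpha_j\zeta_j^k,\ \bar x_k\sum_j\beta_j\zeta_j^{-k}\Big),
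\qquad \Kl(y,y'):=\sum_{s\in\IF_q^*}\lambda(ys+y'/s).
\]
Weil's bound \cite{Weil} gives $|\Kl(y,y')|\le2\sqrt q$ unless $y=y'=0$. The chosen minors remain nonzero in $\IF_q$. So if $(\alpha,\beta)\neq0$, the bound applies to at least one factor from each of the $25$ blocks. Therefore
\[
|N_q-q^{-2r}(q-1)^n|\le2^{25}q^{\,n-25/2}.
\]
Since $2r\le12$, we get $N_q\sim q^{n-2r}$ as $q\to\infty$.

By the Lang--Weil theorem \cite{LW}, a variety of dimension $e$ with $\nu$ geometric components of that dimension has $(\nu+o(1))q^e$ points over the fields $\IF_q$ over which these components are defined. So the fiber has dimension $n-2r$ and exactly one component of that dimension. It has no smaller component, because it is cut out of an $n$-dimensional torus by $2r$ equations.
\end{proof}

For $r\le6$ let
\[
X_r:=\{(t,\zeta_1,\dots,\zeta_r):\ \zeta_1,\dots,\zeta_r\hbox{ are distinct points of }V(t)\}.
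\]
This set is cut out of a smooth variety of dimension $n+2r$ by $2r$ equations, so its components have dimension at least $n$. Project it to the irreducible $2r$-dimensional variety of distinct $r$-tuples. By Proposition \ref{irr} all fibers are irreducible of dimension $n-2r$. Hence every component has dimension $n$, has dense image, and contains the whole fiber over a generic tuple. It follows that \emph{$X_r$ is irreducible of dimension $n$}. The case $r=1$ is (i).

We turn to (ii). The coefficients $x_kt_k$, $k\in S$, of $f_t$ are arbitrary nonzero numbers, and the monomials $\zeta^k$, $k\in S$, embed $G$ in projective space. By Bertini's theorem $f_t$ is irreducible for generic $t$.

The initial forms of $f_t$ and $g_t$ in a given direction involve the variables $t_k$ on two opposite faces of $P$. These faces are disjoint. If one is a vertex, its initial form has no zero in $G$. If both are edges, then up to monomial factors the two forms are polynomials in the same monomial, with independently varying coefficients, and they generically have no common nonzero root. So by Bernstein's theorem $V(t)$ has $d$ points, counted with multiplicity, for generic $t$.

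The derivative of $(f_t(\zeta),g_t(\zeta))$ with respect to $t$ has rank two unless $x_kt_k^2\zeta^{2k}/\bar x_k$ is constant on $S$. In that event, for three consecutive pixels $k',k,k''$ in a row of the block, $(t_{k'}t_{k''}/t_k^2)^2$ equals a constant determined by $x_0$. After excluding such $t$, zero is a regular value of $(t,\zeta)\mapsto(f_t(\zeta),g_t(\zeta))$. Generic smoothness of the projection $X\to T$ now shows that all points of $V(t)$ are simple for generic $t$. This proves (ii).

Let $U\subset T$ be a nonempty Zariski open set on which (ii) holds. Over $U$, the variety $X$ is a $d$-sheeted covering, and $X_6$ is the associated covering by ordered $6$-tuples of distinct sheets. The part of $X_6$ over $U$ is irreducible, hence connected. So the monodromy group is $6$-transitive. By the classification of finite simple groups, every finite $6$-transitive group is symmetric or alternating \cite[Theorem 4.11]{Cam}. In particular the monodromy is transitive on the subsets of $V(t)$ of any given size.

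Fix $m_1,\dots,m_L$. The tuples $(t^1,E_1,\dots,t^L,E_L)$ with $t^l\in U$, $E_l\subset V(t^l)$ and $|E_l|=m_l$ thus form a connected finite unramified cover of $U^L$. This cover is an irreducible variety of dimension $nL$. The rank in (iii) takes its maximal value outside a proper subvariety, whose image in $U^L$ has dimension less than $nL$. Discarding these images for the finitely many choices of $m_1,\dots,m_L$ proves (iii). The same argument with $L=1$, applied to the vectors $u$ and $v$ together, proves (iv). \qed

\section{Proof of Theorem \ref{threshold}}\label{sec:count}

We need a lower bound for $D$ and a law of large numbers for the dark points.

\begin{prop}\label{iso}
Under \eqref{flat}, $D\ge(2\max_kp_k)^{-1}-4\kappa$.
\end{prop}

\begin{proof}
Write $p_*=\max_kp_k$. Add to the random pixel an independent uniform point of the unit square. The sum has density at most $p_*$ and covariance $\Sigma'=\Sigma+{\rm Id}/12$. An area-preserving affine map makes it centered with covariance $\sqrt{\det\Sigma'}\,{\rm Id}$. Among densities bounded by $p_*$, the mean squared norm is smallest for the uniform density on the centered disc of area $1/p_*$, and only for it. Hence $2\sqrt{\det\Sigma'}\ge1/(2\pi p_*)$.

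Since ${\rm tr}\,\Sigma\le(M-1)^2/2$, this gives $D^2\ge(2p_*)^{-2}-2M^2$. Therefore $D\ge(2p_*)^{-1}-4p_*M^2$.
\end{proof}

\begin{prop}\label{count}
For every $\kappa\ge1$ and $\ep\in(0,1)$ there are $c>0$ and $M_0$ such that, under \eqref{flat} and for $M\ge M_0$,
\[
\IP\big(|Z_l|<(1-\ep)D\big)\le e^{-cM^2},\qquad \IE\big||Z_l|-D\big|\le\ep D .
\]
\end{prop}

The proof occupies Section \ref{sec:KR}. We first deduce the theorem. Note that $M^2/\kappa\le n\le M^2$.

For (i), apply Proposition \ref{count} with $\ep/3$. With probability at least $1-Le^{-cn}$, every pattern has a dark point and
\[
|I_0|\ge(1-\ep/3)(1+\ep)n\ge(1+\ep/3)n .
\]
Theorem \ref{rank}(i) gives exactness.

For (ii), apply Proposition \ref{count} with $\ep^2/2$. By Markov's inequality, $|I_0|\le(1-\ep/2)n$ with probability at least $1-\ep$. Then $\dim\ker A_{I_0}^*\ge\ep n/2$, and Theorem \ref{rank}(iii) applies.

In (iii) the same two estimates hold for $2|I_0|$, the number of real equations. For large $M$ we have $(1+\ep/3)n\ge n+2$, so we conclude by Theorem \ref{rank}(ii) and (iii). \qed

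\subsection{Proof of Proposition \ref{count}}\label{sec:KR}

After rescaling, $|Z_l|$ is the number $\cN$ of zeros of the stationary field
\[
F(w)=\sum_k\sqrt{p_k}\,e^{i\theta_k}e^{ik\cdot w/M},\qquad w\in\Omega:=(\IR/2\pi M\IZ)^2,
\]
where the $\theta_k$ are independent and uniform on $[0,2\pi]$.

Consider a sequence of objects satisfying \eqref{S} and \eqref{flat} with $M\to\infty$, along which the mean of $k/M$ tends to $k_*$ and $\Sigma/M^2$ tends to $\Sigma_*$. Then $D/M^2\to D_*:=2\pi\sqrt{\det\Sigma_*}$, and $D_*\ge1/(2\kappa)$ by Proposition \ref{iso}. We shall prove that for each $\ep\in(0,1)$ there is $c>0$ with
\begin{equation}\label{lower}
\IP\big(\cN<(1-\ep)D_*M^2\big)\le e^{-cM^2}\quad\hbox{for large }M,
\end{equation}
and that
\begin{equation}\label{upper}
\limsup\,\IE\cN/M^2\le D_* .
\end{equation}
Together these give $\IE|\cN-D|=\IE(\cN-D)+2\IE(D-\cN)_+=o(D)$. They also give the stated uniformity. Otherwise we could choose a counterexample for each pair $M_0=j$, $c=1/j$, and extract a subsequence of the kind just described.

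Regard $y\in\IC^2$ as a real $2\times2$ matrix, with absolute determinant $\jac(y)=|\Im(\bar y_1y_2)|$. By \eqref{flat} and Lindeberg's theorem,
\begin{equation}\label{clt}
(F(0),\nabla F(0))\Longrightarrow(\xi_0,\ ik_*\xi_0+W),\qquad W=\Sigma_*^{1/2}(\xi_1,\xi_2)^\top,
\end{equation}
where the $\xi_j$ are independent circular Gaussians with $\IE|\xi_j|^2=1$. The density of $\xi_0$ at zero is $1/\pi$, and
\[
\IE\jac(W)=\sqrt{\det\Sigma_*}\ \IE|\xi_1|\ \IE|\Im\xi_2|=\tfrac12\sqrt{\det\Sigma_*}.
\]
Consequently
\begin{equation}\label{const}
|\Omega|\,\pi^{-1}\IE\jac(W)=D_*M^2 .
\end{equation}
Fix a smooth probability density $\phi$ supported in the unit disc of $\IC$, and let $\phi_\eta=\eta^{-2}\phi(\cdot/\eta)$. For every smooth compactly supported $\chi$ on $\IC^2$, \eqref{clt} implies
\begin{equation}\label{lim}
\lim_{\eta\to0}\lim_{M\to\infty}\IE[\phi_\eta(F(0))\chi(\nabla F(0))]=\pi^{-1}\IE\chi(W).
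\end{equation}

{\bf Proof of \eqref{lower}.} We bound $\cN$ from below by a Lipschitz function of the phases. Choose a smooth $\chi$, compactly supported in the invertible matrices, with
\[
0\le\chi\le\jac,\qquad\IE\chi(W)\ge(1-\ep/4)\IE\jac(W).
\]
Let $R\ge1$ bound the norm of the inverse on its support. Put $H=\eta^{-2/3}$, with $\eta$ so small that $16R^2H\eta\le1$. Let $\psi$ equal $1$ on $[0,H]$, equal $0$ on $[2H,\infty)$, and be linear in between. Define
\[
Q(w):=\sup_{|w'-w|\le1}\|\nabla^2F(w')\|,\qquad
\Phi(\theta):=\int_\Omega\phi_\eta(F)\,\chi(\nabla F)\,\psi(Q)\,dw .
\]

We claim that $\Phi\le\cN$. Let $r=1/(4RH)$, so that $4R\eta\le r\le1$. If the integrand is positive at $w$, then on the closed disc $B(w,r)$
\[
\|\nabla F(w)^{-1}\nabla F(\cdot)-{\rm Id}\|\le2RHr=1/2 .
\]
Thus $F$ is injective on that disc, and $w'\mapsto w'-\nabla F(w)^{-1}F(w')$ is a $\frac12$-contraction there. It moves $w$ by at most $R\eta$, so $F$ has a zero within distance $2R\eta$ of $w$. For each zero obtained in this way, choose one such $w$. The corresponding discs $B(w,r)$ cover the set where the integrand is positive. By a change of variables each contributes at most $\int\phi_\eta=1$ to $\Phi$. This proves the claim.

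Next we estimate $\IE\Phi$. Sobolev's inequality gives, for any smooth $h$,
\begin{equation}\label{sob}
\|h\|_{C^2(B(w,1))}^2\le C\sum_{|\alpha|\le4}\int_{B(w,2)}|\partial^\alpha h|^2 .
\end{equation}
Since $\IE|\partial^\alpha F|^4\le2$, it follows that $\IE Q^4$ is bounded by an absolute constant. Removing the factor $\psi(Q)$ therefore changes the mean of the integrand by $O(\eta^{-2}H^{-4})=O(\eta^{2/3})$, uniformly in $M$. By \eqref{const} and \eqref{lim} we can fix $\eta$ so that
\[
\IE\Phi\ge(1-\ep/2)D_*M^2\quad\hbox{for large }M .
\]

Finally, let $h$ be the difference of the fields with phases $\theta$ and $\theta'$. Parseval's identity and \eqref{flat} give
\[
\int_\Omega|\partial^\alpha h|^2\le4\pi^2\kappa\|\theta-\theta'\|^2 .
\]
The integrand of $\Phi$ is a Lipschitz function of $(F,\nabla F,Q)$. So by \eqref{sob} and the Cauchy--Schwarz inequality,
\[
|\Phi(\theta)-\Phi(\theta')|\le C_1\int_\Omega\|h\|_{C^2(B(w,1))}\,dw\le C_2M\|\theta-\theta'\|,
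\]
with $C_1,C_2$ independent of $M$. A uniform random variable is a Lipschitz function of a standard Gaussian one. Gaussian concentration now yields
\[
\IP\big(\Phi<\IE\Phi-\ep D_*M^2/2\big)\le e^{-cM^2},
\]
and \eqref{lower} follows.

{\bf Proof of \eqref{upper}.} The zeros are almost surely nondegenerate, as shown in the proof of Theorem \ref{rank}(iii). Hence $\cN=\lim_{\eta\to0}\int_\Omega\phi_\eta(F)\jac(\nabla F)$. From now on $F$ and $\nabla F$ are evaluated at $0$. By Fatou's lemma and stationarity,
\begin{equation}\label{fatou}
\IE\cN\le|\Omega|\liminf_{\eta\to0}\IE[\phi_\eta(F)\jac(\nabla F)] .
\end{equation}
Given $R\ge1$, choose a smooth compactly supported $\chi$ with $0\le\chi\le\jac+1/R$ and with $\chi(y)\ge\jac(y)$ for $|y|\le R$. Then
\begin{equation}\label{split}
\jac(y)\le\chi(y)+|y|^4/R^2 .
\end{equation}

The Bessel function $J_0$ satisfies $|J_0(s)|\le(1+c_0s^2)^{-1/4}$ for an absolute $c_0>0$. Indeed $J_0(s)=1-s^2/4+O(s^4)$ near zero, $|J_0(s)|<1$ for $s>0$, and $J_0(s)=O(s^{-1/2})$. For large $M$ all $p_k$ are at most $1/24$. Concavity of the logarithm then gives
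\begin{equation}\label{bessel}
\prod_{k\in B}(1+c_0p_ks^2)^{-1/4}\le(1+c_0s^2/24)^{-2}\qquad\hbox{if }\sum_{k\in B}p_k\ge1/3 .
\end{equation}

Split $\Lambda$ into two sets of mass at least $1/3$, and write $F=F_1+F_2$ accordingly. By \eqref{bessel} and Fourier inversion, $F_1$ and $F_2$ have densities bounded by an absolute constant. Conditioning on the phases of one part and integrating over the other, we get
\begin{equation}\label{tail}
\IE[\phi_\eta(F)|\nabla F|^4]\le8\sum_{j=1}^2\IE[\phi_\eta(F_1+F_2)|\nabla F_j|^4]\le C,
\end{equation}
uniformly in $\eta$ and $M$.

It remains to exchange the limits in \eqref{lim}. The characteristic function of $(F,\nabla F)$ is
\[
\varphi_M(s,y)=\prod_kJ_0\big(\sqrt{p_k}\,|s-i\,y\cdot k/M|\big),\qquad(s,y)\in\IC\times\IC^2,
\]
and
\[
\IE[\phi_\eta(F)\chi(\nabla F)]=(2\pi)^{-6}\iint\hat\phi(\eta s)\,\hat\chi(y)\,\varphi_M(s,y)\,ds\,dy .
\]
If $|s|\ge3|y|$, then $|s-i\,y\cdot k/M|\ge|s|/2$. By \eqref{bessel} the integrand is bounded by
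\[
|\hat\chi(y)|\Big(\mathbf 1_{\{|s|<3|y|\}}+(1+c_0|s|^2/96)^{-2}\Big),
\]
which is integrable and independent of $\eta$ and $M$. By dominated convergence the two limits in \eqref{lim} commute. Combining this with \eqref{const}, \eqref{fatou}, \eqref{split} and \eqref{tail}, we obtain
\[
\limsup\,\IE\cN/M^2\le D_*+O(1/R).
\]
Letting $R\to\infty$ proves \eqref{upper}, and with it Proposition \ref{count}. \qed

\end{document}
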